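\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
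\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\ttau}{\widetilde{\tau}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lnorm}[1]{\lVert#1\rVert_{L^2}}
\allowdisplaybreaks

\title{Contour integral iterations for nonlinear eigenvalue problems:
linear convergence without simplicity or independence assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative contour integral-based eigensolvers such as NLFEAST reach high accuracy with a fixed set of matrix factorizations.
Their linear convergence was recently proved for simple eigenvalues with linearly independent eigenvectors, assuming a good initial subspace, sufficiently many quadrature nodes, and an extraction that returns accurate eigenpairs.
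In this work, we prove an explicit contraction estimate for every holomorphic eigenvalue problem with no eigenvalue on the contour.
Eigenvalues may be clustered or defective and may share eigenvectors.
The estimate applies locally to NLFEAST whenever the compressed problems are uniformly invertible on the contour, and its constant is optimal.
We then remove the condition on the extraction by using a singular value problem whose size grows linearly with the iteration count.
Given an upper bound on the number of eigenvalues and a sufficiently accurate filter, the resulting method converges linearly from a random start with high probability.
Such a filter is obtained, without new factorizations, as a power of any filter that separates the wanted eigenvalues from an outer contour.
For a disk whose center is not an eigenvalue, one factorization suffices.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral, NLFEAST, invariant pairs, Toeplitz operators

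\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15, 47A56

\section{Introduction}
\label{sec:intro}

We study the computation of all solutions of a nonlinear eigenvalue problem (NEP)~\cite{GT2017}
\begin{equation}
\label{eq:nep}
T(\lambda)u=0,\qquad u\in\C^n\setminus\{0\},\qquad \lambda\in\cD .
\end{equation}
Our standing assumptions are as follows.
The function $T\colon\Omega\to\C^{n\times n}$ is holomorphic on a domain $\Omega\subset\C$.
The region $\cD$ is the interior of a piecewise smooth Jordan curve $\Gamma$, with $\overline{\cD}\subset\Omega$, and $T(\xi)$ is invertible for all $\xi\in\Gamma$.
We write $m\geq1$ for the number of eigenvalues in $\cD$, counted with algebraic multiplicities, and $\cU$ for the span of their eigenvectors and generalized eigenvectors.
The case $m>n$ is allowed.

Contour integral-based methods sample $T(\xi)^{-1}$ at the nodes $\xi_1,\dotsc,\xi_N$ of a quadrature rule with weights $\omega_1,\dotsc,\omega_N$.
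Each node costs one matrix factorization.
In Beyn's method~\cite{Beyn2012} and the Sakurai--Sugiura method~\cite{AST2009}, the rule limits the attainable accuracy.
For linear problems, FEAST~\cite{Polizzi2009,TP2014} avoids this limit by applying the same rule repeatedly.
Gavin, Mi\k{e}dlar, and Polizzi~\cite{GMP2018} extended this idea to NEPs by means of residual inverse iteration~\cite{Neumaier1985}.
Their algorithm, NLFEAST, computes Ritz pairs $(\rho_i,x_i)$ from the current subspace and takes as the next subspace the span of
\begin{equation}
\label{eq:nlfeast}
\widehat{x}_i=\sum_{j=1}^N\frac{\omega_j}{\xi_j-\rho_i}\bigl(I-T(\xi_j)^{-1}T(\rho_i)\bigr)x_i .
\end{equation}
A variant using higher moments was proposed in~\cite{BP2020}, without a convergence proof.

The starting point of our work is the analysis by Kressner, Liu, Roman, Shao, and Shao~\cite[Thms.~6 and~7, Cor.~8]{KLRSS2026}.
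They show that one step reduces the angle between the current subspace and $\cU$ by a factor $\order(\gamma_N)$, where $\gamma_N$ is a quadrature error.
This yields linear convergence under four hypotheses:
\begin{enumerate}
\item[(i)] the eigenvalues in $\cD$ are simple and their eigenvectors are linearly independent;
\item[(ii)] from a subspace at angle $\epsilon$ to $\cU$, the extraction returns every eigenpair with error $\order(\epsilon)$;
\item[(iii)] the initial subspace is close to $\cU$;
\item[(iv)] the number of nodes is sufficiently large.
\end{enumerate}
The hidden constant may depend on the condition numbers of the individual eigenpairs.
It is suggested in~\cite[Rem.~1]{KLRSS2026} that invariant pairs~\cite{Kressner2009} could be used to relax~(i).
Two recent papers address~(ii) for a single extraction.
Shao~\cite{Shao2026} shows that a randomized test space gives an accurate approximation to a simple eigenpair with high probability.
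Jia and Liu~\cite{JL2026} prove convergence of Rayleigh--Ritz approximations to invariant pairs, under a condition that fails when another Ritz value approaches the selected ones.

In this paper, we represent an approximate eigenpair $(\rho,x)$ by the rational function $x/(\xi-\rho)$.
The residual and the filter~\eqref{eq:nlfeast} then become linear operators, and individual eigenpairs no longer need to be tracked.
Our main estimate, Theorem~\ref{thm:main}, bounds the effect of one step for any trial space of rational functions that lies within an explicit distance of the solution.
It has three consequences.

First, NLFEAST contracts locally without~(i), for a sufficiently accurate filter, and~(ii) can be replaced by a computable bound for the compressed problem on $\Gamma$ (Theorem~\ref{thm:nlfeast}).
Spurious or coalescing Ritz values are allowed, and the constant in the bound is optimal.

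Second, with a minimal residual extraction, (i), (ii), and~(iii) can all be dropped (Theorem~\ref{thm:global}).
For example, let $\cD$ be the unit disk and use the trapezoidal rule.
Suppose that $T$ is holomorphic for $\abs{\xi}\leq R$ and has no eigenvalue with $1\leq\abs{\xi}\leq R$, where $R>1$, and let
\begin{equation}
\label{eq:qdisk}
q=\frac{8R}{(R-1)(R^N-1)}\,
\max_{\abs{\xi}=1}\norm{T'(\xi)}\,\max_{\abs{\xi}=1}\norm{T(\xi)^{-1}}\,
\max_{\abs{\xi}=R}\norm{T(\xi)}\,\max_{\abs{\xi}=R}\norm{T(\xi)^{-1}} .
\end{equation}
If $q<1$, the method converges with factor $q$ from a Gaussian start, with probability at least $1-nm\kappa^2q^2$, where $\kappa=\max_\Gamma\norm{T}\max_\Gamma\norm{T^{-1}}$.
Neither the gaps between the eigenvalues in $\cD$ nor their individual condition numbers appear.
The method needs an upper bound on $m$, and its $k$th extraction is a singular value problem with $\order(k)$ columns.

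Third, (iv) can be replaced by a separation condition on the filter, if a sufficiently high power of the filter is used (Corollary~\ref{cor:power}).
For entire $T$, this is the convergence condition of linear FEAST.
Changes to the algorithm are needed for the last two results: we give examples in which NLFEAST itself fails.

Section~\ref{sec:prelim} introduces the residual and filter operators.
Section~\ref{sec:conv} presents the framework, the two examples of failure, and the convergence results.
Section~\ref{sec:examples} examines the sharpness of the bounds, and Appendix~\ref{sec:pair} explains how to recover the eigenvalues.

\paragraph{Notation.}
We use $\norm{\cdot}$ for the Euclidean and spectral norms, and $\abs{\Gamma}$ for the length of $\Gamma$.
For a matrix-valued function $A$ and a vector-valued function $f$, we set
\[
\norm{A}_\Gamma=\max_{\xi\in\Gamma}\norm{A(\xi)},\qquad
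\Lnorm{f}^2=\frac{1}{\abs{\Gamma}}\int_\Gamma\norm{f(\xi)}^2\,\abs{\mathrm{d}\xi}.
\]
Distances and orthogonality between functions refer to $\Lnorm{\cdot}$.
The space $\cR^n$ consists of the $\C^n$-valued rational functions that vanish at infinity and have all their poles in $\cD$.
Divided differences are written $T[\xi,z]=(T(\xi)-T(z))/(\xi-z)$, with $T[z,z]=T'(z)$.

\section{Residuals and contour integrals}
\label{sec:prelim}

Let $f$ be meromorphic near $\overline{\cD}$, with no pole on $\Gamma$.
We denote by $P_-f$ the sum of the principal parts of $f$ at its poles in $\cD$, and we set $P_+f=f-P_-f$.
By the residue theorem,
\begin{equation}
\label{eq:cauchy}
(P_-f)(t)=\frac{1}{2\pi\mi}\oint_\Gamma\frac{f(\zeta)}{t-\zeta}\md\zeta,\qquad t\notin\overline{\cD}.
\end{equation}
In particular, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:pointwise}
\norm{g(t)}\leq\frac{\abs{\Gamma}}{2\pi\dist(t,\Gamma)}\Lnorm{g},\qquad g\in\cR^n,\quad t\notin\overline{\cD}.
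\end{equation}
The Cauchy singular integral is bounded on $L^2(\Gamma)$ for piecewise smooth $\Gamma$; see, e.g.,~\cite{David1984}.
Hence there is a constant $c_\Gamma\geq1$, depending only on $\Gamma$, such that $\Lnorm{P_-f}\leq c_\Gamma\Lnorm{f}$.
For a circle, $P_-$ is an orthogonal projection and we take $c_\Gamma=1$.
Our bounds are stated in terms of
\begin{equation}
\label{eq:constants}
\tau=c_\Gamma\norm{T}_\Gamma,\qquad
\ttau=c_\Gamma\norm{T^{-1}}_\Gamma,\qquad
\kappa=\tau\ttau\geq1,\qquad
\beta=\ttau\max_{\xi,z\in\Gamma}\norm{T[\xi,z]} .
\end{equation}

We use Keldysh's theorem~\cite{Keldysh1971} in the following form; see~\cite[Sec.~2]{Beyn2012} and~\cite[Sec.~2]{GT2017}.

\begin{theorem}[Keldysh]
\label{thm:keldysh}
There are $U,W\in\C^{n\times m}$ and $J\in\C^{m\times m}$ such that $\range(U)=\cU$, the eigenvalues of $J$ are those of $T$ in $\cD$, and
\[
G(\xi):=U(\xi I-J)^{-1}
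\]
has the following properties.
The functions $T^{-1}-GW^\Ht$ and $TG$ are holomorphic in $\cD$, and the columns of $G$ are linearly independent in $\cR^n$.
\end{theorem}

One may take $J$ in Jordan form and let $U$ consist of canonical systems of Jordan chains.
The holomorphy of $TG$ is then the definition of a Jordan chain.
The columns of $G$ are independent even if those of $U$ are not.
Indeed, the space $\{y:Gy\equiv0\}$ is $J$-invariant, and it contains no eigenvector of $J$, because the leading vectors of the chains at any one eigenvalue are independent.

These properties are preserved if $(U,J,W^\Ht)$ is replaced by $(US,S^{-1}JS,S^{-1}W^\Ht)$.
From now on, we choose $S$ so that the columns of $G$ are orthonormal, that is,
\[
\Lnorm{Gy}=\norm{y}\qquad\text{for all } y\in\C^m,
\]
and we let $\cK=\{Gy:y\in\C^m\}$.

The resolvent identity gives $G(\zeta)/(t-\zeta)=G(t)\bigl((\zeta I-J)^{-1}+(t-\zeta)^{-1}I\bigr)$.
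Inserting this into~\eqref{eq:cauchy}, we obtain
\begin{equation}
\label{eq:PG}
P_-(Gh)=G\cdot\frac{1}{2\pi\mi}\oint_\Gamma(\zeta I-J)^{-1}h(\zeta)\md\zeta
\end{equation}
for every $\C^m$-valued $h$ that is holomorphic near $\overline{\cD}$.
By Theorem~\ref{thm:keldysh}, every holomorphic $b\colon\Omega\to\C^n$ therefore satisfies
\begin{equation}
\label{eq:yb}
P_-(T^{-1}b)=Gy_b,\qquad y_b:=\frac{1}{2\pi\mi}\oint_\Gamma(\zeta I-J)^{-1}W^\Ht b(\zeta)\md\zeta .
\end{equation}

For $g\in\cR^n$, we define
\[
\cT g=P_-(Tg),\qquad \Pi g=P_-\bigl(T^{-1}P_+(Tg)\bigr).
\]
Note that $P_+(Tg)$ is holomorphic on all of $\Omega$.
If $g=x/(\xi-\rho)$, then
\begin{equation}
\label{eq:single}
\cT g=\frac{T(\rho)x}{\xi-\rho},\qquad P_+(Tg)=T[\xi,\rho]x,
\end{equation}
so $\cT g$ generalizes the residual of an approximate eigenpair.
The operator $\cT$ is a Toeplitz operator with holomorphic symbol, and the next lemma rests on the classical one-sided inverse of such operators~\cite{BS2006}.
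The use of function spaces on $\Gamma$ to linearize an NEP is also classical~\cite{GKL1978}.

\begin{lemma}
\label{lem:residual}
For every $g\in\cR^n$, we have $\Pi g\in\cK$ and
\[
\Lnorm{g-\Pi g}\leq\ttau\Lnorm{\cT g},\qquad \Lnorm{\cT g}\leq\tau\dist(g,\cK).
\]
In particular, $\cK$ is the kernel of $\cT$.
\end{lemma}
\begin{proof}
The inclusion $\Pi g\in\cK$ follows from~\eqref{eq:yb}.
Since $P_+(Tg)=Tg-\cT g$ and $P_-g=g$, we have $g-\Pi g=P_-(T^{-1}\cT g)$, which gives the first bound.
The second holds because $\cT$ has norm at most $\tau$ and vanishes on $\cK$.
\end{proof}

The normalization of $G$ allows us to bound functions of $J$ without diagonalizing it.

\begin{lemma}
\label{lem:J}
We have $\norm{(zI-J)^{-1}}\leq\beta$ for all $z\in\Gamma$.
Moreover, $\norm{f(J)}\leq c_\Gamma\max_\Gamma\abs{f}$ for every scalar function $f$ that is holomorphic near $\overline{\cD}$.
\end{lemma}
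\begin{proof}
Fix $z\in\Gamma$ and $y\in\C^m$, and let $g=Gy$ and $h=G(zI-J)^{-1}y$.
The resolvent identity gives $(z-\xi)h(\xi)=g(\xi)-g(z)$, and hence
\[
T(z)h(\xi)=T(\xi)h(\xi)+T[\xi,z]\bigl(g(\xi)-g(z)\bigr).
\]
Both $Th$ and $T[\cdot,z]g(z)$ are holomorphic in $\cD$.
Applying $P_-$ thus yields $h=T(z)^{-1}P_-(T[\cdot,z]g)$, so that
$\norm{(zI-J)^{-1}y}=\Lnorm{h}\leq\beta\norm{y}$.
The second claim follows from $Gf(J)y=P_-(fGy)$, which is a special case of~\eqref{eq:PG}.
\end{proof}

We now turn to the discretization.
A \emph{filter} is a scalar rational function $r$ with $r(\infty)=0$ that does not vanish on $\spec(J)$ and whose poles $\xi_1,\dotsc,\xi_N$ lie in $\Omega$ and are not eigenvalues of $T$.
The poles, which we call nodes, may be multiple and need not lie on $\Gamma$.
We define
\begin{equation}
\label{eq:F}
\cQ f=-\sum_{j=1}^N\Res_{\xi_j}(rf),\qquad
Fg=\cQ\bigl(T^{-1}P_+(Tg)\bigr)\in\C^n\quad\text{for } g\in\cR^n .
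\end{equation}
If $r(\xi)=\sum_j\omega_j/(\xi_j-\xi)$, then $\cQ f=\sum_j\omega_jf(\xi_j)$.
In this case, \eqref{eq:single} shows that the linear map $F$ sends $x_i/(\xi-\rho_i)$ to the NLFEAST vector~\eqref{eq:nlfeast}.

To measure the quality of $r$, we fix a bounded open set $\cD_1$ that contains $\overline{\cD}$ and the nodes.
We require that $\overline{\cD}_1\subset\Omega$, that all eigenvalues in $\overline{\cD}_1$ belong to $\cD$, and that the positively oriented boundary $\Gamma_1$ of $\cD_1$ consists of finitely many disjoint piecewise smooth Jordan curves.
Such a set always exists, and it may have holes around unwanted eigenvalues.
We call $\Gamma_1$ the outer contour and set
\begin{equation}
\label{eq:gamma}
\alpha=\norm{r(J)^{-1}},\qquad
\gamma=\frac{\abs{\Gamma}}{4\pi^2}\int_{\Gamma_1}\frac{\abs{r(t)}\,\norm{T(t)^{-1}}}{\dist(t,\Gamma)}\,\abs{\mathrm{d}t}.
\end{equation}
If $r$ has no zero in $\overline{\cD}$, then $\alpha\leq c_\Gamma\max_\Gamma\abs{1/r}$ by Lemma~\ref{lem:J}.

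The next theorem shows that the error of $F$ is proportional to the residual.
Its first part follows the interpretation of quadrature rules as filters in~\cite{VK2016}.

\begin{theorem}
\label{thm:filter}
Every holomorphic $b\colon\Omega\to\C^n$ satisfies
\begin{equation}
\label{eq:identity}
\cQ(T^{-1}b)=Ur(J)y_b-\frac{1}{2\pi\mi}\oint_{\Gamma_1}r(t)T(t)^{-1}b(t)\md t .
\end{equation}
If $g\in\cR^n$ and $\Pi g=Gy$, then
\begin{equation}
\label{eq:filterbound}
\norm{Fg-Ur(J)y}\leq\gamma\Lnorm{\cT g}.
\end{equation}
\end{theorem}
\begin{proof}
The poles of $rT^{-1}b$ in $\cD_1$ lie among the nodes and the eigenvalues in $\cD$.
The residues at the nodes sum to $-\cQ(T^{-1}b)$.
By~\eqref{eq:yb}, the residues at the eigenvalues are those of $rGy_b$, and they sum to $Ur(J)y_b$.
This proves~\eqref{eq:identity}.

Now take $b=P_+(Tg)$, so that $y_b=y$ and $T^{-1}b=g-T^{-1}\cT g$.
The rational function $rg$ has all its poles in $\cD_1$ and is $\order(\abs{t}^{-2})$ at infinity.
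Its integral over $\Gamma_1$ is therefore zero, and
\[
Fg-Ur(J)y=\frac{1}{2\pi\mi}\oint_{\Gamma_1}r(t)T(t)^{-1}(\cT g)(t)\md t .
\]
Applying~\eqref{eq:pointwise} to $\cT g$ gives~\eqref{eq:filterbound}.
\end{proof}

Consider quadrature rules on $\Gamma$ that converge exponentially for holomorphic integrands, as in~\cite{KLRSS2026}.
Then $r\to1$ near $\spec(J)$ and $r\to0$ exponentially on $\Gamma_1$, so $\alpha\gamma$ decays exponentially in $N$.
The trapezoidal rule on the unit circle has $\xi_j=\mathrm{e}^{2\pi\mi j/N}$ and $\omega_j=\xi_j/N$.
If $\Gamma_1$ is the circle $\abs{t}=R$, we obtain
\begin{equation}
\label{eq:trap}
r(\xi)=\frac{1}{1-\xi^N},\qquad \alpha\leq2,\qquad
\gamma\leq\frac{R\,\norm{T^{-1}}_{\Gamma_1}}{(R-1)(R^N-1)} .
\end{equation}

\section{Convergence of the filtered iteration}
\label{sec:conv}

We measure the error of a subspace $\cX\subset\C^n$, of any dimension, by
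\[
\epsilon(\cX)=\max_{\norm{y}=1}\dist(Uy,\cX).
\]
Let $\sin\angle(\cU,\cX)$ be the largest distance from a unit vector of $\cU$ to $\cX$, and let $\sigma_U$ be the smallest nonzero singular value of $U$.
Then
\begin{equation}
\label{eq:angle}
\sigma_U\sin\angle(\cU,\cX)\leq\epsilon(\cX)\leq\norm{U}\sin\angle(\cU,\cX),
\end{equation}
so the two errors decay at the same linear rate.
If $X$ is an orthonormal basis of $\cX$, Lemma~\ref{lem:J} gives
\begin{equation}
\label{eq:lift}
\Lnorm{(I-XX^\Ht)Gy}\leq\beta\,\epsilon(\cX)\norm{y}.
\end{equation}

\subsection{A framework based on rational trial spaces}

As in~\cite[Algo.~1]{KLRSS2026}, each iteration consists of an extraction step and a filtering step.
The difference is that the extraction returns rational functions.
We choose a trial space of functions with values in the current subspace, keep the directions with the smallest residuals, and apply $F$ to them.
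This gives Algorithm~\ref{algo:main}.

\begin{algorithm}[htbp]
\caption{Filtered iteration with rational trial spaces}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE A filter $r$, an initial subspace $\cX^{(0)}\subset\C^n$, and an integer $p\geq m$ or $p=\infty$.
\FOR{$k=0,1,\dotsc$}
\STATE Choose a finite-dimensional space $\cV^{(k)}\subset\cR^n$ of functions with values in $\cX^{(k)}$.
\STATE Compute the singular values $\sigma_1\leq\sigma_2\leq\dotsb$ and corresponding orthonormal right singular vectors $g_1,g_2,\dotsc$ of $\cT$ restricted to $\cV^{(k)}$. \COMMENT{Extraction}
\STATE Set $\cX^{(k+1)}=\Span\bigl\{Fg_i:1\leq i\leq\min\{p,\dim\cV^{(k)}\}\bigr\}$. \COMMENT{Filtering}
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\dim\cV^{(k)}\leq p$, then $\cX^{(k+1)}=F\cV^{(k)}$ and no singular vectors are needed.
In particular, the choice $\cV^{(k)}=\Span\{x_i/(\xi-\rho_i)\}$ reproduces the step~\eqref{eq:nlfeast} for any approximate eigenpairs $(\rho_i,x_i)$ with $\rho_i\in\cD$.

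\subsection{Two obstructions to convergence}

Hypotheses (ii) and (iv) from Section~\ref{sec:intro} cannot simply be deleted for NLFEAST.
In both examples below, $\cD$ is the unit disk, $r$ is the trapezoidal filter~\eqref{eq:trap}, and $N$ is arbitrary.
The only eigenvalue in $\cD$ is the simple eigenvalue $0$, and its eigenvector is the first unit vector $e_1$.

\begin{example}[Failure of the Rayleigh--Ritz extraction]
\label{ex:RR}
Let
\[
T(\xi)=\begin{bmatrix}0&1&0\\ \xi&0&0\\ \xi^2&0&\xi-2\end{bmatrix},
\qquad x=\begin{bmatrix}1\\0\\z\end{bmatrix},
\]
with $z\neq0$ small.
The equation $x^\Ht T(\rho)x=0$ reads $\rho(\rho+z)=2z$.
It has two distinct nonzero roots, both of size $\order(\abs{z}^{1/2})$.
For either root,
\[
T(\xi)^{-1}T[\xi,\rho]x=\Bigl[\frac1\xi,\;0,\;\frac{\rho+z}{\xi-2}\Bigr]^\Tt,
\qquad\text{so}\qquad
\widehat{x}=\Bigl[1,\;0,\;\frac{2r(2)}{\rho}\,z\Bigr]^\Tt .
\]
If one Ritz pair is kept, the error is multiplied by $2r(2)/\rho$, whose modulus tends to infinity as $z\to0$.
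If both are kept, the next subspace is $\Span\{e_1,e_3\}$, on which the compressed problem is singular for all $\xi$.
\end{example}

\begin{example}[Failure of the filter]
\label{ex:diag}
Let $T(\xi)=\diag(\xi,f(\xi))$, where $f$ has no zero in $\overline{\cD}$, and let $x=[1,z]^\Tt$.
For small $z$, there is exactly one Ritz value in $\cD$, and it is $\order(\abs{z}^2)$.
Formula~\eqref{eq:nlfeast} gives
\begin{equation}
\label{eq:theta}
\widehat{x}=\bigl[1,\;\theta z+\order(\abs{z}^3)\bigr]^\Tt,\qquad
\theta=1-\frac1N\sum_{j=1}^N\frac{f(0)}{f(\xi_j)} .
\end{equation}
For $f(\xi)=\exp(-\xi^N)$ we find $\abs{\theta}=\mathrm{e}-1>1$.
NLFEAST is thus repelled from the solution, although $T$ has no other eigenvalue in the whole complex plane.
\end{example}

\subsection{A contraction estimate for arbitrary Jordan structure}

The only property of a trial space $\cV$ that enters the analysis is how well it approximates $\cK$.
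We set
\[
\delta(\cV)=\max_{\norm{y}=1}\dist(Gy,\cV).
\]

\begin{theorem}
\label{thm:main}
Let $\cV\subset\cR^n$ be finite-dimensional with $\delta:=\delta(\cV)<1/\kappa$.
Let $\hX$ be the subspace produced by one step of Algorithm~\ref{algo:main} with trial space $\cV$ and $p\geq m$.
Then
\begin{equation}
\label{eq:main}
\dist\bigl(Ur(J)y,\hX\bigr)\leq\frac{\gamma\tau}{1-\kappa\delta}\,\dist(Gy,\cV)
\qquad\text{for all } y\in\C^m .
\end{equation}
In particular,
\begin{equation}
\label{eq:main2}
\epsilon(\hX)\leq\frac{\alpha\gamma\tau\,\delta}{1-\kappa\delta}.
\end{equation}
\end{theorem}
\begin{proof}
Let $P_\cV$ be the orthogonal projector onto $\cV$.
Since $\delta<1$, it is injective on $\cK$, and $P_\cV\cK$ has dimension $m$.
Take a unit vector $h\in\cK$ and put $v=P_\cV h$.
From $\langle v,h\rangle=\Lnorm{v}^2$ we get
\[
\dist(v,\cK)^2\leq\Lnorm{v}^2-\Lnorm{v}^4=\Lnorm{v}^2\dist(h,\cV)^2\leq\delta^2\Lnorm{v}^2 .
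\]
By Lemma~\ref{lem:residual}, $\Lnorm{\cT v}\leq\tau\delta\Lnorm{v}$ for all $v\in P_\cV\cK$.
The Courant--Fischer theorem gives
\begin{equation}
\label{eq:sigma}
\sigma_m\leq\tau\delta .
\end{equation}

Let $\cG=\Span\{g_1,\dotsc,g_m\}$, with orthogonal projector $P_\cG$.
For $g\in\cG$, Lemma~\ref{lem:residual} and~\eqref{eq:sigma} yield $\Lnorm{g-\Pi g}\leq\kappa\delta\Lnorm{g}$.
Since $\kappa\delta<1$, the map $\Pi\colon\cG\to\cK$ is injective, and hence bijective.
Given $y\in\C^m$, we can therefore choose $g\in\cG$ with $\Pi g=Gy$.
We estimate its residual by splitting
\[
g=P_\cG Gy+P_\cG(g-\Pi g).
\]
For the first term, let $v=P_\cV Gy$, so that $P_\cG Gy=P_\cG v$.
The functions $\cT g_1,\cT g_2,\dotsc$ are mutually orthogonal, and thus
\[
\Lnorm{\cT P_\cG v}\leq\Lnorm{\cT v}=\Lnorm{\cT(v-Gy)}\leq\tau\dist(Gy,\cV).
\]
For the second term, Lemma~\ref{lem:residual} and~\eqref{eq:sigma} give
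\[
\Lnorm{\cT P_\cG(g-\Pi g)}\leq\sigma_m\Lnorm{g-\Pi g}\leq\kappa\delta\Lnorm{\cT g}.
\]
Adding the two bounds, we obtain $(1-\kappa\delta)\Lnorm{\cT g}\leq\tau\dist(Gy,\cV)$.
Since $p\geq m$, the vector $Fg$ lies in $\hX$, and~\eqref{eq:main} follows from~\eqref{eq:filterbound}.
Replacing $y$ by $r(J)^{-1}y$ gives~\eqref{eq:main2}.
\end{proof}

\begin{remark}
Under hypotheses (i) and (ii), the functions $u_i/(\xi-\lambda_i)$ form a basis of $\cK$, and $\cV=\Span\{x_i/(\xi-\rho_i)\}$ satisfies $\delta(\cV)=\order(\epsilon(\cX))$.
Hence~\eqref{eq:main2} recovers the convergence result of~\cite[Cor.~8]{KLRSS2026}, with $\alpha\gamma$ in place of $\gamma_N$.
We compare these quantities in Section~\ref{sec:near}.
\end{remark}

\subsection{Linear convergence of NLFEAST}

Let $X$ be an orthonormal basis of $\cX$, and suppose that the compressed problem $T_X=X^\Ht TX$ is invertible on $\Gamma$.
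We define the \emph{Ritz space} and a stability constant by
\[
\cV_{\mathsf{rr}}=\{Xh: h\in\cR^{\dim\cX},\ P_-(T_Xh)=0\},\qquad
\nu=c_\Gamma\norm{I-XT_X^{-1}X^\Ht T}_\Gamma .
\]
By Lemma~\ref{lem:residual} applied to $T_X$, the dimension of $\cV_{\mathsf{rr}}$ is the number of Ritz values in $\cD$.
If these are semisimple, $\cV_{\mathsf{rr}}$ is spanned by the functions $x_i/(\xi-\rho_i)$ built from the Ritz pairs.
Then $\hX=F\cV_{\mathsf{rr}}$ is exactly one step of NLFEAST in which all Ritz pairs in $\cD$ are kept.
For defective Ritz values, we take this formula as the definition of the step.

\begin{theorem}
\label{thm:nlfeast}
\leavevmode
\begin{enumerate}
\item[(a)] Let $T_X$ be invertible on $\Gamma$, let $\epsilon=\epsilon(\cX)$, and assume that $\kappa\beta\nu\epsilon<1$.
Then one step of NLFEAST, or of Algorithm~\ref{algo:main} with trial space $\cV_{\mathsf{rr}}$, satisfies
\begin{equation}
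\label{eq:rr}
\epsilon(\hX)\leq\frac{\alpha\gamma\tau\beta\nu}{1-\kappa\beta\nu\epsilon}\,\epsilon .
\end{equation}
Moreover, every solution $(\lambda,u)$ of~\eqref{eq:nep} satisfies
\begin{equation}
\label{eq:rrvec}
\dist(u,\hX)\leq\frac{\gamma\tau\beta\nu}{\abs{r(\lambda)}\,(1-\kappa\beta\nu\epsilon)}\,\dist(u,\cX).
\end{equation}
\item[(b)] Assume that $\dim\cU=m$, and that the compression of $T$ to $\cU$ is invertible on $\Gamma$ and has exactly $m$ eigenvalues in $\cD$.
Then there are $c,\epsilon_0>0$, independent of the filter, with the following property.
If $c\alpha\gamma<1$, $\dim\cX^{(0)}=m$, and $\epsilon(\cX^{(0)})\leq\epsilon_0$, then NLFEAST is well defined and
$\epsilon(\cX^{(k)})\leq(c\alpha\gamma)^k\epsilon(\cX^{(0)})$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We argue as in C\'ea's lemma.
Given $y$, the function $b=X^\Ht TGy$ is holomorphic in $\cD$, and so is
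$T_XP_-(T_X^{-1}b)=b-T_XP_+(T_X^{-1}b)$.
Hence $v=XP_-(T_X^{-1}b)$ belongs to $\cV_{\mathsf{rr}}$.
Since $(I-XT_X^{-1}X^\Ht T)X=0$, we have
\[
Gy-v=P_-\bigl((I-XT_X^{-1}X^\Ht T)(I-XX^\Ht)Gy\bigr),
\]
and therefore
\begin{equation}
\label{eq:cea}
\dist(Gy,\cV_{\mathsf{rr}})\leq\nu\Lnorm{(I-XX^\Ht)Gy}.
\end{equation}
By~\eqref{eq:lift}, $\delta(\cV_{\mathsf{rr}})\leq\beta\nu\epsilon$, so~\eqref{eq:rr} follows from~\eqref{eq:main2}.

For an eigenpair $(\lambda,u)$, the function $u/(\xi-\lambda)$ lies in the kernel of $\cT$ and thus equals $Gy$ for some $y$.
Summing the residues of $rGy$ over $\spec(J)$ gives $Ur(J)y=r(\lambda)u$.
Also, $\abs{\xi-\lambda}^{-1}\leq\beta$ on $\Gamma$ by Lemma~\ref{lem:J}.
Now~\eqref{eq:rrvec} follows from~\eqref{eq:main} and~\eqref{eq:cea}.

(b) By~\eqref{eq:angle}, an $m$-dimensional subspace with small error has an orthonormal basis close to a fixed orthonormal basis of $\cU$.
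By continuity and Rouch\'e's theorem for $\det T_X$, there are $\epsilon_0,\nu_0>0$ such that the following holds whenever $\dim\cX=m$ and $\epsilon(\cX)\leq\epsilon_0$: the function $T_X$ is invertible on $\Gamma$, $\nu\leq\nu_0$, and $\dim\cV_{\mathsf{rr}}=m$.
We decrease $\epsilon_0$ so that $\kappa\beta\nu_0\epsilon_0\leq1/2$ and $\epsilon_0<\sigma_U$, and we set $c=2\tau\beta\nu_0$.
Part~(a) gives $\epsilon(\hX)\leq c\alpha\gamma\,\epsilon(\cX)\leq\epsilon_0$.
Clearly $\dim\hX\leq m$, and equality holds because $\sin\angle(\cU,\hX)<1$ by~\eqref{eq:angle}.
The claim follows by induction.
\end{proof}

Part~(a) places no restriction on the eigenvectors or on the location of the Ritz values inside $\cD$.
It gives local linear convergence, for small $\alpha\gamma$, as long as $\nu$ stays bounded.
Part~(b) is a sufficient condition for this that allows any Jordan structure.
At a defective eigenvalue, the Ritz values generally have errors much larger than $\epsilon$, but this does not affect the contraction of the subspace error.

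\subsection{Linear convergence with minimal residual extraction}

By Example~\ref{ex:RR}, some condition on the compressed problem is unavoidable for the Ritz space.
We now use trial spaces that need no such condition.

\subsubsection{Choice of the trial space}

For a finite-dimensional space $\cS\subset\cR^1$ of scalar functions, let
\[
\cX\otimes\cS=\Span\{x\varphi: x\in\cX,\ \varphi\in\cS\},\qquad
\eta(\cS)=\delta(\C^n\otimes\cS)/\beta .
\]
With $\cV=\cX\otimes\cS$, the extraction minimizes a residual, as refined Ritz vectors do~\cite{Jia1997}, but it needs no approximate eigenvalue.

\begin{proposition}
\label{prop:tensor}
For every subspace $\cX\subset\C^n$,
\begin{equation}
\label{eq:tensor}
\delta(\cX\otimes\cS)\leq\beta\bigl(\epsilon(\cX)+\eta(\cS)\bigr).
\end{equation}
There are spaces $\cS_L$ of dimension $L$ such that $\eta(\cS_L)$ decays exponentially in $L$.
For the unit disk, $\cS_L=\Span\{\xi^{-1},\dotsc,\xi^{-L}\}$ satisfies $\eta(\cS_L)\leq2\mathrm{e}^{-L/(2\beta)}$.
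\end{proposition}
\begin{proof}
If $v\in\C^n\otimes\cS$, then $XX^\Ht v\in\cX\otimes\cS$ and
$\Lnorm{Gy-XX^\Ht v}\leq\Lnorm{(I-XX^\Ht)Gy}+\Lnorm{Gy-v}$.
Together with~\eqref{eq:lift}, this proves~\eqref{eq:tensor}.

Let $\Gamma_0\subset\cD$ be an analytic Jordan curve that encloses the eigenvalues, such as a level curve of a Riemann map.
For $\xi\in\Gamma$, we have $G(\xi)=\frac{1}{2\pi\mi}\oint_{\Gamma_0}G(z)(\xi-z)^{-1}\md z$.
In an analytic parametrization of $\Gamma_0$, the integrand is periodic and is holomorphic and bounded in a strip, uniformly in $\xi\in\Gamma$.
The trapezoidal rule with points $z_1,\dotsc,z_L$ therefore converges exponentially and uniformly~\cite{TW2014}, and we may take $\cS_L=\Span\{(\xi-z_i)^{-1}:1\leq i\leq L\}$.

For the unit disk,
\[
G(\xi)-\sum_{i=1}^{L}UJ^{i-1}\xi^{-i}=\xi^{-L}G(\xi)J^L,
\]
so $\beta\eta(\cS_L)\leq\norm{J^L}$.
Every eigenvalue of $J$ is within distance $1$ of $\Gamma$, so Lemma~\ref{lem:J} implies $\beta\geq1$.
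The same lemma and a Neumann series give $\norm{(zI-J)^{-1}}\leq2\beta$ for $1-1/(2\beta)\leq\abs{z}\leq1$.
Cauchy's formula on the inner circle yields $\norm{J^L}\leq2\beta(1-1/(2\beta))^{L+1}\leq2\beta\mathrm{e}^{-L/(2\beta)}$.
\end{proof}

For the unit disk, the extraction has a simple matrix form.
If $T(\xi)=\sum_{i\geq0}T_i\xi^i$, then $\cT$ restricted to $\cX\otimes\cS_L$ is represented in orthonormal bases by
\[
\begin{bmatrix}
T_0X&T_1X&\cdots&T_{L-1}X\\
&T_0X&\ddots&\vdots\\
&&\ddots&T_1X\\
&&&T_0X
\end{bmatrix}.
\]
If $T$ is a combination of $\ell$ constant matrices with scalar coefficient functions, the columns of all blocks lie in a common space of dimension at most $\ell\dim\cX$.
One QR decomposition then makes the size of this matrix independent of $n$.
For any $L$, the filtering step needs at most $p$ linear solves per simple node.

\subsubsection{Convergence from a random start}

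We initialize by resolvent sampling~\cite{XMZZ2015}.
Let $Z\in\C^{n\times(p+1)}$ have independent standard complex Gaussian entries, and let $s_j$ be the order of the pole $\xi_j$ of $r$.
Define
\begin{equation}
\label{eq:start}
\cX_Z=\sum_{j=1}^N\sum_{i=0}^{s_j-1}\range\Bigl(\frac{\mathrm{d}^i}{\mathrm{d}\xi^i}T(\xi)^{-1}Z\Big|_{\xi=\xi_j}\Bigr).
\end{equation}
For simple nodes, this is the range of $[T(\xi_1)^{-1}Z,\dotsc,T(\xi_N)^{-1}Z]$.
After the first iteration, all subspaces have dimension at most $p$.

\begin{theorem}
\label{thm:global}
Let $T$ satisfy the standing assumptions of Section~\ref{sec:intro}, let $m\leq p<\infty$, and suppose that the filter and the number $q$ satisfy
\begin{equation}
\label{eq:q}
4c_\Gamma\,\alpha\gamma\beta\,\norm{T}_{\Gamma_1}\leq q<1 .
\end{equation}
Set $\epsilon_*=1/(4\kappa\beta)$.
Run Algorithm~\ref{algo:main} with $\cV^{(k)}=\cX^{(k)}\otimes\cS^{(k)}$, where $\eta(\cS^{(k)})\leq q^k\epsilon_*$.
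Then
\begin{equation}
\label{eq:global}
\epsilon(\cX^{(k)})\leq q^k\epsilon_*
\quad\text{and}\quad
\kappa\,\delta(\cV^{(k)})\leq q^k/2
\qquad\text{for all } k\geq0
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for every initial subspace with $\epsilon(\cX^{(0)})\leq\epsilon_*$;
\item[(b)] with probability at least $1-nm\kappa^2q^2$, for $\cX^{(0)}=\cX_Z$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:tensor}, spaces of dimension $\order(k+1)$ meet the condition on $\cS^{(k)}$.
For the unit disk, one can take $\cS^{(k)}=\cS_L$ with $L=\lceil2\beta\log(8\kappa\beta q^{-k})\rceil$.
In that case $\beta\leq\norm{T^{-1}}_\Gamma\norm{T'}_\Gamma$, so by~\eqref{eq:trap} the number $q$ in~\eqref{eq:qdisk} satisfies the first inequality in~\eqref{eq:q}.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(a) The maximum principle on $\cD_1$ gives $\tau\leq c_\Gamma\norm{T}_{\Gamma_1}$, so $4\alpha\gamma\tau\beta\leq q$.
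Suppose that $\epsilon(\cX^{(k)})\leq q^k\epsilon_*$.
By~\eqref{eq:tensor},
\[
\delta(\cV^{(k)})\leq2\beta q^k\epsilon_*=q^k/(2\kappa).
\]
Hence~\eqref{eq:main2} gives $\epsilon(\cX^{(k+1)})\leq4\alpha\gamma\tau\beta q^k\epsilon_*\leq q^{k+1}\epsilon_*$, and~\eqref{eq:global} follows by induction.

(b) Let $d=\rank W$, so that $1\leq d\leq m$, and let $[W_0,W_\perp]$ be unitary with $\range(W_0)=\range(W)$.
The matrices $Z_1=W_0^\Ht Z$ and $Z_2=W_\perp^\Ht Z$ are independent and Gaussian, and $Z_1$ has full row rank almost surely.
The matrix
\[
E=ZZ_1^\dagger W_0^\Ht=(W_0+W_\perp Z_2Z_1^\dagger)W_0^\Ht
\]
then satisfies $W^\Ht E=W^\Ht$.

Given $y\in\C^m$, let $b=ETGy$, which is holomorphic on $\Omega$.
Since $W^\Ht b=W^\Ht TGy$, formula~\eqref{eq:yb} gives $Gy_b=P_-(T^{-1}TGy)=Gy$, that is, $y_b=y$.
Moreover, $b$ is $Z$ times a holomorphic vector function, so $\cQ(T^{-1}b)\in\cX_Z$ by the Leibniz rule.
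Using~\eqref{eq:identity}, and~\eqref{eq:pointwise} for $Gy$, we obtain
\[
\dist\bigl(Ur(J)y,\cX_Z\bigr)\leq\gamma\norm{E}\norm{T}_{\Gamma_1}\norm{y}.
\]
Therefore
\begin{equation}
\label{eq:startbound}
\epsilon(\cX_Z)\leq\alpha\gamma\norm{T}_{\Gamma_1}\norm{E}\leq\kappa q\norm{E}\,\epsilon_* .
\end{equation}

We bound $\norm{E}$ as in the analysis of randomized range finders~\cite{HMT2011}.
The number $\norm{Z_1^\dagger}_{\mathsf F}^2$ is the sum of the inverse squared distances from each row of $Z_1$ to the span of the other rows.
Each squared distance is a sum of $p+2-d$ independent standard exponential variables, so its inverse has mean $1/(p+1-d)\leq1$.
Consequently,
\[
\mathbb{E}\norm{E}^2\leq1+\mathbb{E}\norm{Z_2Z_1^\dagger}_{\mathsf F}^2
=1+(n-d)\,\mathbb{E}\norm{Z_1^\dagger}_{\mathsf F}^2\leq1+(n-d)d\leq nm .
\]
By Markov's inequality, $\kappa q\norm{E}\leq1$ with probability at least $1-nm\kappa^2q^2$.
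On this event, \eqref{eq:startbound} shows that part~(a) applies.
\end{proof}

\subsubsection{Convergence with a prescribed set of nodes}

Condition~\eqref{eq:q} can be met by increasing $N$.
It can also be met by replacing $r$ with a power $r^s$, which has the same nodes.
Repeated poles were used for linear problems in~\cite{XS2016}, and derivative information at fixed points underlies the nonlinear eigensolvers in~\cite{JMM2012,AMV2020}.

If $r$ has simple poles, the map~\eqref{eq:F} for $r^s$ needs the first $s$ Taylor coefficients $f_i$ of $T^{-1}b$ at each node, where $b=P_+(Tg)$.
In terms of the Taylor coefficients $T_l$ and $b_i$ at $\xi_j$, they are
\[
f_i=T(\xi_j)^{-1}\Bigl(b_i-\sum_{l=1}^iT_lf_{i-l}\Bigr),\qquad i=0,\dotsc,s-1 .
\]
One iteration thus takes at most $sNp$ solves with the same $N$ factorizations.

\begin{corollary}
\label{cor:power}
Let $r$ be a filter such that
\begin{equation}
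\label{eq:sep}
\vartheta:=\frac{\max_{t\in\Gamma_1}\abs{r(t)}}{\min_{\lambda\in\spec(J)}\abs{r(\lambda)}}<1,
\end{equation}
and let $\vartheta<\vartheta'<1$.
For every sufficiently large $s$, Theorem~\ref{thm:global} applies to the filter $r^s$ with $q=(\vartheta')^s$.
An outer contour satisfying~\eqref{eq:sep} exists in each of the following cases.
\begin{enumerate}
\item[(a)] $\cD$ is a disk whose center $\xi_1$ is not an eigenvalue, and $r(\xi)=1/(\xi_1-\xi)$.
\item[(b)] $T$ is entire and $\vartheta_0:=\sup_\mu\abs{r(\mu)}/\min_{\lambda\in\spec(J)}\abs{r(\lambda)}<1$, where $\mu$ runs over the eigenvalues outside $\cD$ and $\sup\emptyset=0$.
In this case, $\vartheta'$ can be any number in $(\vartheta_0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the filter $r^s$, definition~\eqref{eq:gamma} gives $\gamma\leq C\max_{\Gamma_1}\abs{r}^s$, with $C$ independent of $s$.
By the spectral radius formula, $\alpha^{1/s}=\norm{r(J)^{-s}}^{1/s}$ tends to $1/\min_\lambda\abs{r(\lambda)}$.
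The other factors in~\eqref{eq:q} do not depend on $s$, so~\eqref{eq:q} holds with $q=(\vartheta')^s$ for large $s$.

In case~(a), let $\Gamma_1$ be a slightly larger concentric circle.
In case~(b), take a large disk with no eigenvalue on its boundary, and remove small closed disks around the finitely many unwanted eigenvalues inside it.
Since $r$ is continuous at these eigenvalues and $r(\infty)=0$, the resulting $\vartheta$ can be made smaller than any given number above $\vartheta_0$.
\end{proof}

For a linear problem, $\vartheta_0$ is the asymptotic convergence factor of FEAST with an $m$-dimensional subspace.
Case~(b) shows that every entire NEP with $\vartheta_0<1$ admits a factor arbitrarily close to $\vartheta_0$ per sweep of solves over the nodes.
This includes Examples~\ref{ex:RR} (with $N\geq2$) and~\ref{ex:diag} (with $f(\xi)=\exp(-\xi^N)$), for which NLFEAST fails.

\section{Examples}
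\label{sec:examples}

In this section, we evaluate the bounds analytically for the unit disk and trapezoidal filters.

\subsection{Sharpness of the contraction estimate}

Let $T(\xi)=\diag(\xi,1-\xi/\mu)$ with $\mu>1$, and let $r$ be as in~\eqref{eq:trap}.
Then $U=e_1$, $J=0$, and
\[
\alpha=1,\qquad\tau=\frac{\mu+1}{\mu},\qquad\beta=\frac{\mu}{\mu-1}.
\]
Let $\Gamma_1$ consist of a large circle around the origin and a small circle around $\mu$.
As the radii tend to infinity and to zero, respectively, $\gamma$ tends to $\abs{r(\mu)}\mu/(\mu-1)$.
For $\cX=\Span\{[1,z]^\Tt\}$ with $z\to0$, we have $\epsilon\to0$ and $\nu\to1$.
In these limits, the contraction factor in~\eqref{eq:rr} becomes
\[
\frac{\mu(\mu+1)}{(\mu-1)^2}\,\abs{r(\mu)} .
\]
On the other hand, $\theta=r(\mu)$ in~\eqref{eq:theta}, so the true ratio $\epsilon(\hX)/\epsilon(\cX)$ tends to $\abs{r(\mu)}=1/(\mu^N-1)$.
The quotient of the two factors is independent of $N$ and tends to $1$ as $\mu\to\infty$.
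Thus the dependence on $N$ is attained, and none of the bounds~\eqref{eq:main}, \eqref{eq:main2}, and~\eqref{eq:rr} remains valid if its right-hand side is multiplied by a constant smaller than $1$.

\subsection{Eigenvalues close to the quadrature contour}
\label{sec:near}

The quantity $\gamma_N$ in~\cite[Eq.~(13)]{KLRSS2026} bounds the difference between the continuous and discrete filters.
At an eigenpair $(\lambda,u)$, these filters return $u$ and $r(\lambda)u$, respectively.
For the trapezoidal rule, this forces
\[
\gamma_N\geq\abs{1-r(\lambda)}\geq\abs{\lambda}^N/2\qquad\text{for every }\lambda\in\spec(J).
\]
In contrast, $\alpha\gamma=\order(R^{-N})$ by~\eqref{eq:trap}.
If some eigenvalue in $\cD$ has modulus larger than $1/R$, our factor is therefore exponentially smaller as $N\to\infty$, even when (i) and (ii) hold.

The bound~\eqref{eq:rrvec} also explains why larger subspaces accelerate NLFEAST, as reported in~\cite{BP2020}.
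Suppose that only the eigenvalues with $\abs{\lambda}\leq a<1$ are wanted.
We place the nodes on $\abs{\xi}=a$, avoiding eigenvalues, and keep all Ritz pairs in the unit disk.
Then
\[
r(\xi)=\frac{1}{1-(\xi/a)^N},\qquad\alpha\leq1+a^{-N},\qquad\gamma=\order\bigl((a/R)^N\bigr).
\]
As long as $\nu$ is bounded and $\kappa\beta\nu\epsilon\leq1/2$, the error of the whole subspace contracts by a factor $\order(R^{-N})$.
The wanted eigenvalues satisfy $\abs{r(\lambda)}\geq1/2$, so the errors of their eigenvectors contract by $\order((a/R)^N)$.
This holds however close the other eigenvalues are to the circle $\abs{\xi}=a$.

\section{Concluding remarks}

Treating approximate eigenpairs as rational functions leads to a sharp contraction estimate that needs neither simple eigenvalues nor independent eigenvectors.
For NLFEAST, the result is local and requires stability of the compressed problem on the contour.
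With minimal residual extraction and a sufficiently accurate filter, convergence holds from a random start with high probability and without a stability condition.
The analysis assumes exact arithmetic, and we have not tested the new extraction numerically.
Choosing the poles of $\cS^{(k)}$ adaptively, so that its dimension stays bounded, is a natural next step.

\appendix

\section{Recovering an invariant pair}
\label{sec:pair}

The extraction step of Algorithm~\ref{algo:main} also reveals the number of eigenvalues and provides an approximation to the invariant pair $(U,J)$.
Let $\widehat{G}=[g_1,\dotsc,g_m]$, viewed as an isometry from $\C^m$ to $\cR^n$ with adjoint $\widehat{G}^*$, and let $Mg=P_-(\xi g)$.
We define
\[
\widehat{U}=\frac{1}{2\pi\mi}\oint_\Gamma\widehat{G}(\xi)\md\xi,\qquad
\widehat{J}=\widehat{G}^*M\widehat{G}.
\]

\begin{proposition}
\label{prop:pair}
Under the assumptions of Theorem~\ref{thm:main}, exactly $m$ singular values of $\cT$ restricted to $\cV$ are smaller than $1/\ttau$.
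Moreover, there is a unitary $V\in\C^{m\times m}$ such that
\[
\norm{\widehat{U}-UV}\leq\frac{\abs{\Gamma}}{4}\,\kappa\delta,\qquad
\norm{\widehat{J}-V^\Ht JV}\leq3c_\Gamma\max_{\xi\in\Gamma}\abs{\xi}\;\kappa\delta .
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:sigma}, $\sigma_m\leq\tau\delta<1/\ttau$.
Every $(m+1)$-dimensional subspace of $\cV$ contains a unit vector $g$ orthogonal to $\cK$, and Lemma~\ref{lem:residual} gives $1\leq\ttau\Lnorm{\cT g}$.
Hence $\sigma_{m+1}\geq1/\ttau$ if $\dim\cV>m$.

By the same lemma, every unit vector in $\Span\{g_1,\dotsc,g_m\}$ is within distance $\ttau\sigma_m\leq\kappa\delta$ of $\cK$.
The largest principal angle $\phi$ between these two $m$-dimensional spaces thus satisfies $\sin\phi\leq\kappa\delta$.
Matching principal vectors gives a unitary $V$ such that, in the operator norm,
\[
\norm{\widehat{G}-GV}=2\sin(\phi/2)\leq\sqrt2\,\kappa\delta .
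\]
The map $g\mapsto\frac{1}{2\pi\mi}\oint_\Gamma g\md\xi$ has norm at most $\abs{\Gamma}/(2\pi)$ and sends $GV$ to $UV$.
This proves the first bound.
By~\eqref{eq:PG}, $MG=GJ$, so $V^\Ht JV=(GV)^*M(GV)$.
It follows that $\norm{\widehat{J}-V^\Ht JV}\leq2\norm{M}\norm{\widehat{G}-GV}$, and $\norm{M}\leq c_\Gamma\max_\Gamma\abs{\xi}$ gives the second bound.
\end{proof}

Whenever~\eqref{eq:global} holds, the pairs $(\widehat{U},\widehat{J})$ therefore converge to $(U,J)$ with factor $q$, up to unitary similarity.
In particular, the eigenvalues of $\widehat{J}$ converge to the $m$ eigenvalues of $T$ in $\cD$, with the correct algebraic multiplicities.

\end{document}
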